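\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A Short Proof for Non-Convex Douglas--Rachford]{A Short Proof of
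  Global Stability for a Non-Convex Douglas--Rachford Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Global Lyapunov functions are available for few non-convex instances
  of the Douglas--Rachford iteration. One of them, due to Giladi and
  R\"uffer, concerns a union of two lines and a third line: under a
  condition on the angles, a weighted product of the distances to the
  two feasible points decays geometrically, and the iteration is
  robustly $\kl$-stable. We give a short, self-contained proof of this
  theorem. A Douglas--Rachford step is expressed through the signed
  distance to the line in which one reflects. The fact that this line is
  the nearer one can then be inserted directly, and the key estimate
  becomes a chain of three elementary inequalities. The same chain shows
  that the angle condition is necessary for a product of this kind to
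  decay, and it carries over to finite unions of affine subspaces.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Douglas--Rachford iteration \cite{DR56,LM79} searches for a common
point of two closed sets by reflecting in one, reflecting in the other,
and averaging the result with the current point. It converges for
intersecting convex sets in Euclidean space, and it is widely used for
non-convex sets as well; see the survey~\cite{LS21}.

For two subspaces the rate of convergence is determined in~\cite{BBNPW14},
and a recent description of the dynamics can be found in~\cite{CL26}.
In~\cite{BN14}, the authors prove local convergence for finite unions of
convex sets. This is extended to unions of more general operators
in~\cite{Tam18}, where convergence is global if all the operators are
active at a common fixed point. Lyapunov functions are constructed
in~\cite{Ben15} for a sphere and a line and in~\cite{DT19} for graphs of
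functions; their geometry is examined in~\cite{Lin20}.

The work closest to ours is that of Giladi and R\"uffer~\cite{GR19}. There
one set is a line $B$ in the plane, and the other is the union of two lines
$A_1,A_2$ that cross $B$ at distinct points $\p_1,\p_2$ with angles
$\theta_1,\theta_2$. Their main result \cite[Theorem~5.3]{GR19} gives a
condition on the angles under which $\|\x-\p_1\|^{2\alpha}\|\x-\p_2\|^2$ is
a global Lyapunov function for some $\alpha>0$. The difficulty lies in
showing that a step towards one feasible point multiplies the squared
distance to the \emph{other} by at most
\begin{equation}\label{eq:rho}
  \rho\coloneqq(1+\sin\theta_1)(1+\sin\theta_2).
\end{equation}
In \cite[Proposition~5.2 and Appendix~A]{GR19}, the set on which a given
factor is exceeded is identified as a disc. The intersection point and the
bisectors of $A_1$ and $A_2$ are computed, the center of the disc is
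located relative to them, and its radius is compared with the distance to
each bisector. Trigonometric identities reduce these comparisons to two
quadratic inequalities, and $\rho$ finally appears as a root. We know of no
other proof in the literature.

In this paper we prove the same theorem without any of this geometry. We
compare the squared distances to $\p_j$ before and after the step with one
intermediate quantity,
\[
  \|P_B\x-\p_j\|^2+d(\x,A_1\cup A_2)^2,
\]
where $P_B$ is the projection onto $B$. Each comparison costs one of the
two factors in~\eqref{eq:rho}. This argument, the proof of
Proposition~\ref{prop:key}, is our contribution. The product form of the
Lyapunov function, the constant $\rho$ and the choice of $\alpha$ are due
to~\cite{GR19}. For robustness we use a condensed form of the perturbation
estimate in \cite[Appendix~B]{GR19}, in place of the general theorem
of~\cite{KT05} on which the original proof relies. No outside result is
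needed.

The paper proceeds as follows. Sections~\ref{sec:notation}--\ref{sec:dr}
contain notation and definitions. The whole proof is in
Section~\ref{sec:main}. Section~\ref{sec:open} discusses higher dimensions
and open problems, and Section~\ref{sec:conclusions} summarizes. The
appendices establish two by-products, which the main proof does not use.

\section{Notation}\label{sec:notation}

We write $\R_+$ and $\Z_+$ for the non-negative reals and integers. Vectors
are set in bold, $\|\cdot\|$ is the Euclidean norm or the induced operator
norm, $d(\x,C)$ is the distance from $\x$ to a set $C$, and $\Ball[\x,r]$ is
the closed ball of radius $r$ about $\x$. The class $\K_\infty$ consists of
the increasing homeomorphisms of $\R_+$. The class $\kl$ consists of the
functions $\beta\colon\R_+^2\to\R_+$ that are continuous, strictly
increasing and zero at zero in the first argument, and decrease to zero in
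the second.

\section{Lyapunov Functions and Robust Stability}\label{sec:lyap}

We use the terminology of \cite{KT05,GR19}. Let
$T\colon\R^d\rightrightarrows\R^d$ have non-empty values, and let
$\omega_1,\omega_2\colon\R^d\to\R_+$ be continuous. For
$\sigma\colon\R^d\to\R_+$, the map
\[
  T_\sigma\x\coloneqq\bigcup_{\y\in T(\Ball[\x,\sigma(\x)])}\Ball[\y,\sigma(\y)]
\]
allows an error both before and after the application of $T$. Let
$\A_\sigma$ be the set of those $\x_0$ for which $\omega_1(\x_n)=0$ for all
$n\in\Z_+$ along every solution of $\x_{n+1}\in T_\sigma\x_n$ starting at
$\x_0$. For $\sigma\equiv0$ this set is denoted by $\A$. Thus
\begin{equation}\label{eq:incl}
  \A_\sigma\subseteq\A\subseteq\{\x\colon\omega_1(\x)=0\}.
\end{equation}

\begin{definition}[Robust $\kl$-stability]\label{def:robust}
  We call $\x_{n+1}\in T\x_n$ \emph{robustly $\kl$-stable with respect to
  $(\omega_1,\omega_2)$} if there are $\beta\in\kl$ and a continuous
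  $\sigma\colon\R^d\to\R_+$, positive outside $\A$, such that
  $\A_\sigma=\A$ and every solution of $\x_{n+1}\in T_\sigma\x_n$ obeys
  $\omega_1(\x_n)\le\beta(\omega_2(\x_0),n)$ for all $n\in\Z_+$.
\end{definition}

\begin{definition}[Lyapunov function]
  We call $V\colon\R^d\to\R_+$ a \emph{Lyapunov function with respect to
  $(\omega_1,\omega_2)$} if, for some $\varphi_1,\varphi_2\in\K_\infty$ and
  $\gamma\in[0,1[$ and all $\x\in\R^d$,
  \begin{gather}
    \varphi_1(\omega_1(\x))\le V(\x)\le\varphi_2(\omega_2(\x)),\label{eq:bounds}\\
    \sup_{\y\in T\x}V(\y)\le\gamma V(\x),\label{eq:decay}\\
    V(\x)=0\iff\x\in\A.\label{eq:zeros}
  \end{gather}
\end{definition}

\section{The Douglas--Rachford Iteration}\label{sec:dr}

For a non-empty closed set $C\subseteq\R^d$, let $P_C\x$ be the set of
points of $C$ nearest to $\x$, and put $R_C\coloneqq2P_C-I$. The
Douglas--Rachford iteration for two such sets $A,B$ is
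\begin{equation}\label{eq:dr}
  \x_{n+1}\in T_{A,B}\,\x_n,\qquad T_{A,B}\coloneqq\tfrac12(I+R_BR_A).
\end{equation}
Below, $B$ is an affine subspace and $A$ is a finite union of affine
subspaces $A_i$. Each $T_i\coloneqq T_{A_i,B}$ is then single-valued. The
nearest points of $A$ are the projections onto the nearest of the $A_i$, so
\begin{equation}\label{eq:branches}
  T_{A,B}\,\x=\{T_i\x\colon d(\x,A_i)\le d(\x,A_j)\text{ for all }j\}.
\end{equation}

\section{From Local Lyapunov Functions to a Global One}\label{sec:main}

Let $B$ be the horizontal axis in $\R^2$ and let $\p_1,\p_2\in B$ be
distinct. For $i=1,2$, let $A_i$ be the line through $\p_i$ with direction
$(c_i,s_i)\coloneqq(\cos\theta_i,\sin\theta_i)$, where $0<\theta_i<\pi$, and
let $A\coloneqq A_1\cup A_2$. This includes every configuration considered
in~\cite{GR19}. With the unit normal $\n_i\coloneqq(s_i,-c_i)$, define
\[
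  V_i(\x)\coloneqq\|\x-\p_i\|^2,\qquad
  \delta_i=\delta_i(\x)\coloneqq\langle\x-\p_i,\n_i\rangle,
\]
so that $|\delta_i|=d(\x,A_i)$.

\subsection{One Step for Two Lines}

We first compute the effect of $T_i$ on both functions $V_j$.
Identity~\eqref{eq:own} is well known, cf.\ \cite[Section~5]{BBNPW14}.

\begin{proposition}\label{prop:step}
  Let $i,j\in\{1,2\}$ and $\x\in\R^2$, and write $\x-\p_j=(u,v)$. Then
  \begin{align}
    V_j(T_i\x)&=u^2-2s_iu\delta_i+\delta_i^2,\label{eq:step}\\
    V_i(T_i\x)&=c_i^2\,V_i(\x).\label{eq:own}
  \end{align}
\end{proposition}

\begin{proof}
  Place the origin at $\p_j\in B$. Then
  $R_{A_i}\x=\x-2\delta_i\n_i=(u-2s_i\delta_i,\,v+2c_i\delta_i)$. Changing
  the sign of the second entry and averaging with $(u,v)$ gives
  \[
    T_i\x=(u-s_i\delta_i,\,-c_i\delta_i),
  \]
  which yields~\eqref{eq:step}. For $j=i$ we have $\delta_i=s_iu-c_iv$, so
  this vector is $c_i(c_iu+s_iv,\,c_iv-s_iu)$, of squared length
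  $c_i^2(u^2+v^2)$.
\end{proof}

\subsection{The Iteration for Two Lines and a Third Line}

The key estimate follows. Recall that $\rho=(1+s_1)(1+s_2)>1$.

\begin{proposition}\label{prop:key}
  If $i\ne j$ and $d(\x,A_i)\le d(\x,A_j)$, then
  $V_j(T_i\x)\le\rho\,V_j(\x)$.
\end{proposition}

\begin{proof}
  Write $\x-\p_j=(u,v)$. The quadratic form
  $u^2+\delta_j^2=u^2+(s_ju-c_jv)^2$ has trace $2$ and determinant
  $c_j^2=1-s_j^2$, so its eigenvalues are $1\pm s_j$. We use in
  turn~\eqref{eq:step} with $-2u\delta_i\le u^2+\delta_i^2$, the hypothesis
  $\delta_i^2\le\delta_j^2$, and the larger eigenvalue:
  \begin{align*}
    V_j(T_i\x)&\le(1+s_i)(u^2+\delta_i^2)\\
              &\le(1+s_i)(u^2+\delta_j^2)\\
              &\le(1+s_i)(1+s_j)(u^2+v^2)=\rho\,V_j(\x).\qedhere
  \end{align*}
\end{proof}

\begin{theorem}[{Giladi and R\"uffer \cite[Theorem~5.3]{GR19}}]\label{thm:main}
  Assume that one of the angles $\theta_1,\theta_2$ equals $\pi/2$, or that
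  \begin{equation}\label{eq:angles}
    \Big(\log\big((1+\sin\theta_1)(1+\sin\theta_2)\big)\Big)^2
    <\log(\cos^2\theta_1)\log(\cos^2\theta_2).
  \end{equation}
  Then there are $\alpha>0$ and $0<\gamma<1$ for which
  $V\coloneqq V_1^\alpha V_2$ satisfies \eqref{eq:bounds}--\eqref{eq:zeros}
  with $T=T_{A,B}$, $\A=\{\p_1,\p_2\}$, and
  \[
    \omega_1(\x)\coloneqq\min_{j}\|\x-\p_j\|,\quad
    \omega_2(\x)\coloneqq\max_{j}\|\x-\p_j\|,\quad
    \varphi_1(r)=\varphi_2(r)\coloneqq r^{2\alpha+2}.
  \]
  Moreover, the iteration~\eqref{eq:dr} is robustly $\kl$-stable with
  respect to $(\omega_1,\omega_2)$.
\end{theorem}

\begin{proof}
  Put $\lambda_i\coloneqq-\log c_i^2>0$, with $\lambda_i=\infty$ if
  $\theta_i=\pi/2$. The assumption says exactly that there is a real
  number $\alpha>0$ with
  \[
    \frac{\log\rho}{\lambda_1}<\alpha<\frac{\lambda_2}{\log\rho},
  \]
  that is, with $\gamma_1\coloneqq|c_1|^{2\alpha}\rho<1$ and
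  $\gamma_2\coloneqq\rho^\alpha c_2^2<1$. If $A_i$ is a nearest line to
  $\x$, then \eqref{eq:own} and Proposition~\ref{prop:key} give
  $V(T_i\x)\le\gamma_iV(\x)$. By~\eqref{eq:branches}, this
  proves~\eqref{eq:decay} for any $\gamma$ with
  $\max\{\gamma_1,\gamma_2\}<\gamma<1$. The bounds~\eqref{eq:bounds} hold
  because $\omega_1^2\le V_j\le\omega_2^2$ for $j=1,2$.

  Now let $k\coloneqq2\alpha+2$, choose $\eps>0$ with
  $q\coloneqq(1+\eps)^2\gamma^{1/k}<1$, and set
  $\sigma\coloneqq\eps\omega_1$. If $\z\in\Ball[\x,\sigma(\x)]$, then
  $\|\z-\p_j\|\le(1+\eps)\|\x-\p_j\|$ for both $j$, so
  $V(\z)\le(1+\eps)^kV(\x)$. A step of $T_\sigma$ therefore multiplies $V$
  by at most $(1+\eps)^{2k}\gamma=q^k$, and every solution of
  $\x_{n+1}\in T_\sigma\x_n$ satisfies
  \[
    \omega_1(\x_n)\le V(\x_n)^{1/k}\le q^nV(\x_0)^{1/k}\le q^n\omega_2(\x_0).
  \]
  Since $V(\p_j)=0$, this shows that $\p_j\in\A_\sigma$, and
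  \eqref{eq:incl} gives $\A_\sigma=\A=\{\p_1,\p_2\}$. This is the zero set
  of both $V$ and $\sigma$. Hence \eqref{eq:zeros} holds, and
  Definition~\ref{def:robust} is met with $\beta(r,t)=rq^t$.
\end{proof}

\begin{remark}
  Every solution of~\eqref{eq:dr} converges to $\p_1$ or to $\p_2$ under
  these assumptions. Indeed, $T_{A,B}=T_i$ on a small disc about $\p_i$.
  As $\omega_1(\x_n)\to0$, the solution enters one of these two discs, and
  from then on~\eqref{eq:own} applies.
\end{remark}

The three inequalities in the proof of Proposition~\ref{prop:key} can be
equalities at the same point. This gives a converse, which is implicit in
the disc computation of~\cite{GR19} and illustrated in Fig.~5 there.

\begin{corollary}\label{cor:sharp}
  For any angles and any $\alpha>0$, the least $\gamma\ge0$ for which
  $V_1^\alpha V_2$ satisfies~\eqref{eq:decay} is
  $\max\{|c_1|^{2\alpha}\rho,\ \rho^\alpha c_2^2\}$. Hence the assumption of
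  Theorem~\ref{thm:main} is necessary for $V_1^\alpha V_2$ to be a Lyapunov
  function.
\end{corollary}

The verification is given in Appendix~\ref{app:sharp}.

\section{Perspectives and Open Problems}\label{sec:open}

An extension to affine subspaces of higher dimension is proposed as a
problem in \cite[Section~6]{GR19}. Because the proof above never describes
the regions in which a given $A_i$ is nearest, it provides one, for any
number of subspaces.

Let $B,A_1,\dots,A_m$ be affine subspaces of $\R^d$ with
$A_j\cap B=\{\p_j\}$, let $A\coloneqq\bigcup_jA_j$, and define $V_j$,
$\omega_1$, $\omega_2$ as before. Let $P$ be the orthogonal projector onto
$B-B$, let $Q_j$ be the one onto $(A_j-A_j)^\perp$, and put
$s_j\coloneqq\|PQ_j\|$ and $\kappa_j\coloneqq\|P-Q_j\|$. For lines in the
plane these numbers are $\sin\theta_j$ and $|\cos\theta_j|$.

\begin{proposition}\label{prop:affine}
  Suppose that $\alpha_1,\dots,\alpha_m>0$ satisfy
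  \begin{equation}\label{eq:weights}
    \kappa_i^{2\alpha_i}\prod_{j\ne i}\big((1+s_i)(1+s_j)\big)^{\alpha_j}<1,
    \qquad i=1,\dots,m.
  \end{equation}
  Then $\prod_jV_j^{\alpha_j}$ is a Lyapunov function for~\eqref{eq:dr},
  and \eqref{eq:dr} is robustly $\kl$-stable, both with respect to
  $(\omega_1,\omega_2)$.
\end{proposition}

The proof is in Appendix~\ref{app:affine}. Since $s_j\le1$, equal weights
satisfy~\eqref{eq:weights} whenever $\kappa_i<2^{1-m}$ for all $i$.

Two other questions from~\cite{GR19} are not settled here. The first is to
enlarge the range of angles for which a global Lyapunov function is known.
By Corollary~\ref{cor:sharp}, this calls for a function of a different
form. The second is to treat polygons. Our argument uses
$d(\x,A)\le|\delta_j(\x)|$, which can fail when $A$ contains only a segment
of the line $A_j$.

\section{Conclusions}\label{sec:conclusions}

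The theorem of Giladi and R\"uffer follows from one formula for a
Douglas--Rachford step and two bounds on quadratic forms, joined by the
fact that the algorithm reflects in the nearer line. This explains why the
constant $\rho$ has one factor for each line, and it shows that the
construction is tied neither to the plane nor to a union of only two
pieces.

\appendix

\section{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}

Fix $i\ne j$ and consider $\x=\p_j+t(1+s_j,-c_j)$ for $t\in\R$. In the
notation of Proposition~\ref{prop:step},
\begin{gather*}
  u=\delta_j=t(1+s_j),\qquad V_j(\x)=2t^2(1+s_j),\\
  u+\delta_i=\delta_i(\p_j)+t\big(1+\langle\n_i,\n_j\rangle+s_i+s_j\big).
\end{gather*}
In the last line the coefficient of $t$ is positive, and
$\delta_i(\p_j)\ne0$. So there is $t\ne0$ with
$\delta_i=-u=-\delta_j\ne0$. For this $t$ we have $V(\x)>0$ and
$T_i\x\in T_{A,B}\,\x$, and~\eqref{eq:step} gives
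\[
  V_j(T_i\x)=2(1+s_i)u^2=\rho\,V_j(\x).
\]
With~\eqref{eq:own}, this shows that the bound
$V(T_i\x)\le\gamma_iV(\x)$ from the proof of Theorem~\ref{thm:main}, which
is valid for all angles and all $\alpha>0$, is attained for $i=1$ and for
$i=2$. As noted there, some $\alpha>0$ gives $\gamma_1,\gamma_2<1$ exactly
when the assumption of the theorem holds. \qed

\section{Proof of Proposition~\ref{prop:affine}}\label{app:affine}

If $\va$ is in the range of $P$ and $\vb$ is in the range of $Q_j$, then
$|\langle\va,\vb\rangle|=|\langle\va,PQ_j\vb\rangle|\le s_j\|\va\|\|\vb\|$,
so
\begin{equation}\label{eq:sum}
  \|\va\pm\vb\|^2\le(1+s_j)\big(\|\va\|^2+\|\vb\|^2\big).
\end{equation}
For any $\z$, the number
$N\coloneqq\|P\z\|^2+\|Q_j\z\|^2=\langle\z,P\z+Q_j\z\rangle$ is therefore at
most $\|\z\|\sqrt{(1+s_j)N}$. Hence
\begin{equation}\label{eq:dual}
  \|P\z\|^2+\|Q_j\z\|^2\le(1+s_j)\|\z\|^2.
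\end{equation}
This is the upper bound in the Duncan--Taylor formula for the norm of a sum
of two projectors; see, e.g.,~\cite{FN}.

Since $R_B$ is an affine involution,
$R_BT_i=\frac12(R_B+R_{A_i})=P_B-(I-P_{A_i})$. Since it is also an isometry
fixing $\p_j$,
\[
  V_j(T_i\x)=\|P(\x-\p_j)-Q_i(\x-\p_i)\|^2.
\]
For $j=i$ this gives $V_i(T_i\x)\le\kappa_i^2V_i(\x)$. Next, note that
$\|Q_j(\x-\p_j)\|=d(\x,A_j)$ for every $j$. If $d(\x,A_i)\le d(\x,A_j)$,
then \eqref{eq:sum} for the index $i$ and~\eqref{eq:dual} give
\begin{align*}
  V_j(T_i\x)&\le(1+s_i)\big(\|P(\x-\p_j)\|^2+\|Q_j(\x-\p_j)\|^2\big)\\
            &\le(1+s_i)(1+s_j)V_j(\x).
\end{align*}
By \eqref{eq:branches} and~\eqref{eq:weights}, the function
$\prod_jV_j^{\alpha_j}$ satisfies~\eqref{eq:decay} for some $0<\gamma<1$.
The rest of the proof of Theorem~\ref{thm:main} applies with
$k\coloneqq2\sum_j\alpha_j$, $\varphi_1(r)=\varphi_2(r)=r^k$ and
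$\A=\{\p_1,\dots,\p_m\}$. \qed

\end{document}
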